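# On the Best Linear Rate of Sequential Programming for Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case error of deterministic methods which know an equality constraint $E(x)=0$, $E:X\to Y$, only through $N$ linearizations. The cost is strongly convex, $X$ is a Hilbert space, and $X$ and $Y$ are infinite dimensional. A bounded Lagrange multiplier $\lambda^*$ is assumed, but no constraint qualification. After normalization, $E'$ has Lipschitz constant $\Gamma$ and $E'(\cdot)^*\lambda^*$ has Lipschitz constant $\gamma$. We assume $0<\gamma<\Gamma<1$ and set $\rho=1-\sqrt{(1-\gamma)/(1+\gamma)}$.

If $Y$ is a Hilbert space, the smallest possible error is $\rho^N\exp(\Theta(\sqrt N))$. For a Banach space $Y$, the best linear rate equals $\rho$ if and only if $Y$ is superreflexive. In all other spaces it is of order $\sqrt\Gamma$, however small $\gamma$ is. For smooth, purely equality constrained problems in Hilbert spaces whose Jacobians have right inverses of norm at most $\kappa$, the best constant in front of $\rho^N$ is $\exp(\Theta(\sqrt{\log\kappa}))$. These results show how far the rates of the sequential programming method of Ito and Kunisch and of its predictor-corrector version can be improved.

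**Key words:** Sequential linearization, lower complexity bounds, degenerate constraints, Lagrange multipliers, superreflexive spaces.

## 1 Introduction

In this paper we ask how much can be gained from one linearization of an equality constraint. The sequential programming method (SP method) of Ito and Kunisch [IK] keeps the cost $F$, linearizes the constraint $E(x)=0$, and solves the resulting problem. Its local contraction factor is a constant $\gamma$ which measures the variation of $E'(\cdot)^*\lambda^*$. A corrector step, which needs a second evaluation of $E'$, gives the factor $\gamma^2$. Both estimates rest on surjectivity of $E'$ and on Lipschitz stability of the linearized problems. It is natural to ask whether a different use of the same linearizations does better, and what is lost when the stability constant is large or infinite.

We answer these questions for strongly convex costs and deterministic methods. The problem class is defined in Section 2. It has two parameters, the normalized Lipschitz constants $\gamma$ of $E'(\cdot)^*\lambda^*$ and $\Gamma$ of $E'$. Let $0<\gamma<\Gamma<1$, and let $e_N$ be the smallest worst case distance to the solution that can be achieved with $N$ linearizations. For constraints with values in an infinite dimensional Hilbert space we prove

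$$c\,\rho^N e^{c\sqrt N}\le e_N\le \rho^N e^{C\sqrt N},\qquad \rho=1-\sqrt{\frac{1-\gamma}{1+\gamma}} .$$

For values in $L^p$, $1<p<\infty$, the exponent $\sqrt N$ becomes $N^{1/\min(p,2)}$. For an infinite dimensional Banach space, $e_N^{1/N}\to\rho$ holds exactly when the space is superreflexive. In the remaining spaces, which include $L^1$ and $C[0,1]$, the best rate lies between $c\sqrt\Gamma$ and $\sqrt\Gamma$. Finally, consider Hilbert space problems with smooth cost and equality constraints only. If $E'$ has right inverses of norm at most $\kappa$, the optimal constant in front of $\rho^N$ is $\exp(\Theta(\sqrt{\log \kappa}))$. It grows more slowly than every power of $\kappa$ and faster than every power of $\log\kappa$.

The closest earlier results concern problems without nonlinear constraints. There $\rho$ is the rate of the triple momentum method [VFL]. Drori and Taylor [DT] proved that it is optimal, and Upadhyaya, Thomsen, Dieuleveut and Taylor [UTDT] attained it for composite problems. In both settings $\rho^{-N}e_N$ is bounded. For convex inequality constraints, Zhang and Lan [ZL] obtained the optimal number of linearizations up to a constant factor, which does not determine the rate. Further accelerated methods for nonlinear constraints are given in [MJ]. Local rates of linearization methods at regular solutions are analyzed in [BM, MBD], and degenerate constraints are treated with second derivatives in [H]. The connection between online learning and the geometry of Banach spaces is known from [SST] and the work cited there. To our knowledge it has not been shown before that this geometry decides the linear rate of a constrained optimization method.

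Section 2 describes the problem class and a basic step with rate $\sqrt\Gamma$. An accelerated SP method is analyzed in Section 3. The lower bounds are constructed in Section 4. In Section 5 they are applied to specific spaces, which gives the main results, Propositions 5.1–5.3.

## 2 Sequential programming without constraint qualification

Let $X$ be a separable infinite dimensional real Hilbert space and $Y$ a real Banach space. We fix $0<\gamma\le\Gamma<1$ and consider

$$\min\ F(x)\quad\text{subject to}\quad E(x)=0,\quad x\in\mathcal C, \tag{P}$$

under the following assumptions.

**(A1)** $\mathcal C\subset X$ is closed and convex, $F:X\to\mathbb R$ is continuous, and $F-\frac12|\cdot|^2$ is convex.

**(A2)** $E\in C^1(X,Y)$, and $E'$ is Lipschitz continuous with constant $\Gamma$.

**(A3)** There are $x^*\in\mathcal C$ and $\lambda^*\in Y^*$ with $|x^*|\le1$, $|\lambda^*|\le 1$ and

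$$E(x^*)=0,\qquad -E'(x^*)^*\lambda^*\in\partial(F+I_{\mathcal C})(x^*),$$

such that $x\mapsto E'(x)^*\lambda^*$ is Lipschitz continuous with constant $\gamma$.

Here $I_{\mathcal C}$ is the indicator function of $\mathcal C$. The constants equal to one are normalizations. If $F$ has convexity modulus $m$, $E'$ has Lipschitz constant $L$ and $|\lambda^*|\le\Lambda$, we pass to $F/m$ and $\Lambda E/m$, so that $\Gamma=L\Lambda/m$. The substitution

$$F\to R^{-2}F(R\,\cdot),\qquad E\to R^{-2}E(R\,\cdot),\qquad \mathcal C\to R^{-1}\mathcal C \tag{2.1}$$

divides $x^*$ by $R$ and preserves all other constants. Hence a smaller initial error does not make the class easier.

A *method with $N$ linearizations* knows $F,\mathcal C,\gamma,\Gamma$ and $N$. It successively chooses $N$ points, receives $E$ and $E'$ at each of them, and then returns a point $\hat x$. Each choice is an arbitrary deterministic function of the available information. In particular, the method may solve any number of auxiliary problems. We define

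$$e_N(Y)=\inf_{\text{methods}}\ \sup_{\text{problems with (A1)–(A3)}}|\hat x-x^*|,\qquad \tau=\sqrt{\frac{1-\gamma}{1+\gamma}},\qquad \rho=1-\tau .$$

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $\gamma$ and $\Gamma$.

Since the linearized constraint may be infeasible, we begin with the penalized SP step, also known as the prox-linear step, see [DL]. Let $T(x)$ be the minimizer over $\mathcal C$ of

$$J_x(z)=F(z)+|E(x)+E'(x)(z-x)|+\frac\Gamma2|z-x|^2 ,$$

and let $J=F+|E|$. By (A2) we have $J\le J_x\le J+\Gamma|\cdot-x|^2$. By (A1) and (A3),

$$J(z)\ge F(z)+\langle\lambda^*,E(z)\rangle\ge F(x^*)+\frac{1-\Gamma}2|z-x^*|^2\quad\text{for } z\in\mathcal C .$$

As $J_x$ is strongly convex with modulus $1+\Gamma$, it follows that

$$F(x^*)+|T(x)-x^*|^2\le J_x(T(x))+\frac{1+\Gamma}2|T(x)-x^*|^2\le J_x(x^*)\le F(x^*)+\Gamma|x-x^*|^2 .$$

Together with the triangle inequality this proves the following result.

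**Proposition 2.1.** *Under (A1)–(A3), $x^*$ is the unique solution of (P), and for all $x\in X$*

$$|T(x)-x^*|\le\sqrt\Gamma\,|x-x^*|,\qquad (1-\sqrt\Gamma)|x-x^*|\le|x-T(x)|\le2|x-x^*| . \tag{2.2}$$

*In particular $e_N(Y)\le\Gamma^{N/2}$ for every Banach space $Y$.*

### 2.1 Comparison to the SP method and to unconstrained problems

Both parameters have counterparts in [IK]. Proposition 2.1 of that paper requires that $L|\lambda^*|$, multiplied by the stability constant of its hypothesis (H2), is less than one. That constant refers to perturbations of the cost and of the constraint. Our $\Gamma$ is the same product with the constant $1/m$, which accounts for perturbations of the cost only. Our $\gamma$ bounds the primal component of the expression which defines the constant $\gamma$ in [IK, (2.16)]. Note that $\rho<\gamma$ and $\rho=\gamma-\gamma^2/2+O(\gamma^3)$.

If $\lambda^*$ were known, (P) would reduce to minimizing the sum of $F-\frac12|\cdot|^2+I_{\mathcal C}$ and $\frac12|\cdot|^2+\langle\lambda^*,E\rangle$. The second summand has condition number at most $\tau^{-2}$, and [UTDT] would give the error $C\rho^N$. Any excess of $e_N(Y)$ over this bound is therefore the price for not knowing the multiplier.

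## 3 Accelerated sequential programming

In this section we run the proximal triple momentum recursion of [UTDT] with approximate multipliers. A test detects when the error leaves the scale $\rho^k$, and a fixed number of steps $T$ then restores this scale. The multiplier update will ensure that this happens rarely. We set

$$\omega=1-\sqrt{1-\gamma^2},\qquad M=\frac4\tau,\qquad K_0=\frac{6M}{\rho\tau(1-\sqrt\Gamma)},\qquad K=\frac{2K_0}\tau ,$$

and choose an integer $l$ with $\Gamma^{l/2}K_0\le\rho$.

**Algorithm 1: Accelerated Sequential Programming**

1. Set $z_0=\bar z_0=0$. For $k=0,1,\dots$ carry out 2–4.
2. Linearize $E$ at $x_k=(\bar z_k+\tau z_k)/(1+\tau)$, set $E_k(z)=E(x_k)+E'(x_k)(z-x_k)$, and choose $\lambda_k\in Y^*$.
3. Let $\zeta_k$ minimize
$$F(z)+\langle\lambda_k,E_k(z)\rangle+\gamma(x_k-z_k,z)-\frac\omega2|z-z_k|^2 \tag{3.1}$$
over $\mathcal C_k=\{z\in\mathcal C:\ |z-x_k|\le K\rho^k,\ |E_k(z)|\le K^2\rho^{2k}/\tau\}$.
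4. If
$$|\zeta_k-z_k|\le M\rho^k\quad\text{and}\quad|x_k-T(x_k)|\le4M\rho^k/\tau, \tag{3.2}$$
set $z_{k+1}=\zeta_k$ and $\bar z_{k+1}=\rho^2\bar z_k+(1-\rho^2)\zeta_k$. Otherwise *restart*, that is, set $z_{k+1}=\bar z_{k+1}=T^l(x_k)$.

The functional (3.1) is strongly convex because $\omega<1$. An iteration uses one linearization, and a restart uses at most $l$ more. The estimates in the next two subsections hold for every choice of $\lambda_k$.

### 3.1 A priori bounds

We call $a$ a *starting index* if $a=0$ or if iteration $a-1$ restarts. We claim that

$$|\bar z_k-z_k|\le M\rho^k/\tau,\qquad|x_k-x^*|\le K_0\rho^k,\qquad |z_a-x^*|\le\rho^a \tag{3.3}$$

for all $k$ and all starting indices $a$. This is clear for the index $0$. Assume that it holds up to $k$. Then $|E_k(x^*)|\le\frac12K_0^2\rho^{2k}$, so $x^*\in\mathcal C_k$ and $\zeta_k$ is well defined. If iteration $k$ restarts, (3.3) for $k+1$ follows from (2.2) and the choice of $l$. Otherwise

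$$|\bar z_{k+1}-z_{k+1}|=\rho^2|\bar z_k-\zeta_k|\le\rho^{k+2}M(1+\tau)/\tau\le M\rho^{k+1}/\tau .$$

Since $x_k\in[\bar z_k,z_k]$ and $x_{k+1}\in[\bar z_k,\zeta_k]$, we also have $|x_{k+1}-x_k|\le2M\rho^k/\tau$. By (2.2) and (3.2),

$$|x_{k+1}-x^*|\le\frac{2M}{\tau}\rho^k+\frac{4M}{\tau(1-\sqrt\Gamma)}\rho^k\le K_0\rho^{k+1},$$

which completes the induction.

The feasible sets are nested. Indeed, for $z\in\mathcal C_{k+1}$ we have $|z-x_k|\le K\rho^{k+1}+2K_0\rho^k=K\rho^k$. Comparing both linearizations with $E(z)$ gives $|E_k(z)-E_{k+1}(z)|\le K^2\rho^{2k}$. Since $\rho^2+\tau\le1$, we conclude that

$$x^*\in\mathcal C_{k+1}\subset\mathcal C_k. \tag{3.4}$$

Finally, if iteration $k$ restarts, then

$$\max(|z_k-x^*|,|\zeta_k-x^*|)\ge2\rho^k/\tau . \tag{3.5}$$

This is immediate if the first inequality in (3.2) fails. If the second one fails, (2.2) gives $|x_k-x^*|>2M\rho^k/\tau$, while $|x_k-z_k|\le M\rho^k/\tau$.

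### 3.2 The estimate between two restarts

Let $a$ be a starting index and $b\ge a$, and assume that none of the iterations $a,\dots,b-1$ restarts. Define

$$m_k=(2+\rho)(\zeta_k-x^*)-(\zeta_{k+1}-x^*)\quad(a\le k<b),\qquad m_b=2(\zeta_b-x^*).$$

We show that, with a constant $c_0=c_0(\gamma)>0$,

$$\sum_{k=a}^b\rho^{-2k}\langle\lambda^*-\lambda_k,E'(x_k)m_k\rangle\ge c_0\big(\tau^2\rho^{-2b-2}|\zeta_b-x^*|^2-1\big). \tag{3.6}$$

The weighted summation used for this purpose comes from the analysis of momentum methods, see [LRP, VFL, UTDT]. What we need in addition is the precise form of the multiplier error.

For the proof we move the origin to $x^*$ and write $z_{k+1}$ for $\zeta_k$, also when $k=b$. Let $r=\rho^2$, $\mu=\tau/(1-\tau^2)$ and $\theta=\mu\rho=\tau/(1+\tau)<\frac12$. For sequences in $X$ indexed by $a,\dots,b$, and extended by zero, set

$$[u,v]=\sum_{k=a}^b r^{-k}(u_k,v_k),\qquad(Du)_k=u_k-ru_{k-1},\qquad(D^*u)_k=u_k-u_{k+1}.$$

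Then $D^*$ is the adjoint of $D$, and $[u,Du]\ge(1-\rho)[u,u]\ge0$.

Let $\xi_k=-\mu(z_{k+1}-\rho z_k)$. For $k>a$ the updates give $(Dx)_k=\theta(2+\rho)z_k-\theta rz_{k-1}$, and $x_a=z_a$. Setting $v_a=(1-2\theta)z_a$ and $v_k=0$ for $k>a$, we obtain

$$(D(x-\xi))_k=\mu(z_{k+1}+\rho z_k)+v_k,\qquad D(x-\xi)-D^*\xi=\mu m+v. \tag{3.7}$$

By (A3), the function $\psi(x)=\frac1{2\gamma}\langle\lambda^*,E(x)-E'(0)x\rangle+\frac14|x|^2$ is convex and has a 1-Lipschitz derivative. Moreover $\psi(0)=0$ and $\psi'(0)=0$. Hence [N1, Theorem 2.1.5]

$$\psi(x)\ge\psi(y)+(\psi'(y),x-y)+\tfrac12|\psi'(x)-\psi'(y)|^2 .$$

Put $g_k=\psi'(x_k)$, $u_k=x_k-g_k$ and $\pi_k=\psi(x_k)-\frac12|g_k|^2$. The pairs $(x_k,0)$, $(0,x_k)$ and $(x_{k-1},x_k)$ yield

$$0\le\pi_k\le(g_k,u_k),\qquad\pi_k-\pi_{k-1}\le(g_k,u_k-u_{k-1}).$$

Thus $\pi_k-r\pi_{k-1}\le(g_k,(Du)_k)$ with $\pi_{a-1}=0$, and summation gives $[g,D(x-g)]\ge0$. We add $[g-\xi,D(g-\xi)]\ge0$ and use (3.7) to get

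$$[g,\mu m+v]+[\xi,D^*\xi]\ge0 .$$

Using (3.7) again, together with $|g_a|\le|z_a|\le\rho^a$, we find

$$\begin{aligned}\mu[\xi-g,m]&\le[\xi,D(x-\xi)-v]+[g,v]\\&\le-\mu^2\sum_{k=a}^br^{-k}\big(|z_{k+1}|^2-r|z_k|^2\big)+(1-2\theta)r^{-a}|z_a|^2\\&\le(1-\theta)^2\big(1-\tau^2r^{-b-1}|z_{b+1}|^2\big).\end{aligned} \tag{3.8}$$

Next we use the optimality of $\zeta_k$. The function $\tilde F(z)=F(z)-F(0)+\langle\lambda^*,E'(0)z\rangle-\frac12|z|^2$ is convex, nonnegative on $\mathcal C$, and vanishes at $0$. Since $1-\omega=2\gamma\mu$ and $\gamma-\omega=2\gamma\mu\rho$, the optimality condition for (3.1) is

$$(q_k,z_{k+1}-z)\ge\tilde F(z_{k+1})-\tilde F(z)\ \text{ for all }z\in\mathcal C_k,\qquad q_k=2\gamma(\xi_k-g_k)+E'(x_k)^*(\lambda^*-\lambda_k).$$

By (3.4) we may insert $z=0$ and, for $k<b$, also $z=z_{k+2}$. This gives

$$(q_k,m_k)\ge(2+\rho)\tilde F(z_{k+1})-\tilde F(z_{k+2})\quad(k<b),\qquad(q_b,m_b)\ge2\tilde F(z_{b+1}).$$

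In the weighted sum, $\tilde F(z_{k+1})$ has a coefficient of at least $r^{-k}(2-r)>0$. Hence $[q,m]\ge0$. Combined with (3.8), this is (3.6) with $c_0=2\gamma(1-\theta)^2/\mu$.

### 3.3 The multiplier update

Let $(\alpha_k,\alpha_k')=(1,0)$ if iteration $k$ restarts. If it does not, let $(\alpha_k,\alpha_k')=(2+\frac\rho2,\frac12)$ if iteration $k+1$ restarts, and $(\alpha_k,\alpha_k')=(2+\rho,1)$ otherwise. Define

$$y_k=\rho^{-2k}\big(\alpha_kE_k(\zeta_k)-\alpha_k'E_k(\zeta_{k+1})-(\alpha_k-\alpha_k')E_k(x^*)\big). \tag{3.9}$$

By (3.4) we have $|y_k|\le6K^2/\tau$.

Let $a$ be a starting index and let $b\ge a$ be the next iteration which restarts. We take the mean of (3.6) for $b$ and for $b-1$. If $a=b$, the latter is replaced by $0\ge c_0(\tau^2\rho^{-2a}|z_a-x^*|^2-1)$, which holds by (3.3). Since $E'(x_k)(z-x^*)=E_k(z)-E_k(x^*)$, we obtain with (3.5)

$$\sum_{k=a}^b\langle\lambda^*-\lambda_k,y_k\rangle\ge c_0\Big(\frac{\tau^2}2\rho^{-2b}\big(|\zeta_b-x^*|^2+|z_b-x^*|^2\big)-1\Big)\ge c_0 .$$

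Consequently, if iteration $n-1$ is the $P$-th restart, then

$$c_0P\le\sum_{k<n}\langle\lambda^*-\lambda_k,y_k\rangle . \tag{3.10}$$

The right hand side is a regret in the sense of online learning, and we control it by dual averaging [N2, SST]. We assume the following for some $p\in(1,2]$.

**(S$_p$)** There is $\varphi\in C^1(Y,\mathbb R)$ with $\varphi(0)=1$ and $\varphi(y)\ge|y|$ for all $y$, such that $\varphi'$ is Hölder continuous on $Y$ with exponent $p-1$.

The vectors $y_j$ depend on $x^*$ and have to be estimated. For $j\le k-2$ let $y_j^k$ be obtained from (3.9) by replacing $E_j(x^*)$ with $E_j(x_k)-E(x_k)$. It is available in iteration $k$. On the segment $[x_k,x^*]$ the derivative of $E_j-E$ has norm at most $2K_0\rho^j$. Since $E(x^*)=0$, it follows that $|y_j^k-y_j|\le4K_0^2\rho^{k-j}$. Therefore

$$|\hat S_k-S_k|\le C,\qquad\text{where}\quad\hat S_k=\sum_{j\le k-2}y_j^k,\quad S_k=\sum_{j<k}y_j .$$

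Given $N\ge1$ we choose

$$\lambda_k=\varphi'(\hat S_k/t),\qquad t=N^{1/p}. \tag{3.11}$$

The segment $[S_k,S_{k+1}]$ lies within distance $C$ of $\hat S_k$. With $C$ now depending also on $\varphi$, this implies

$$t\varphi(S_{k+1}/t)-t\varphi(S_k/t)\le\langle\lambda_k,y_k\rangle+Ct^{1-p}.$$

We sum these inequalities and use $\langle\lambda^*,S_n\rangle\le|S_n|\le t\varphi(S_n/t)$ to get

$$\sum_{k<n}\langle\lambda^*-\lambda_k,y_k\rangle\le t+Cnt^{1-p}\le CN^{1/p}\quad\text{for all }n\le N. \tag{3.12}$$

By (3.10), at most $CN^{1/p}$ of the first $N$ iterations restart. Thus $N$ linearizations suffice to compute $x_n$ for some $n\ge N-CN^{1/p}$, and (3.3) bounds its error. We have proved the following.

**Proposition 3.1.** *Let $0<\gamma\le\Gamma<1$ and assume (S$_p$). Then Algorithm 1 with the multipliers (3.11) gives*

$$e_N(Y)\le\rho^N\exp(CN^{1/p})\quad\text{for all }N\ge1,$$

*where $C$ depends only on $\gamma$, $\Gamma$ and $\varphi$.*

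## 4 Lower bounds

The lower bound of [DT] hides one direction of the solution from each linearization. We hide, in addition, one binary digit of the multiplier. Each digit moves the solution along a nearly degenerate direction of the constraint, and this displacement enlarges the scale of all later steps.

We fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$. Let $C_\chi$ be a bound for $|\chi'|$ and $|\chi''|$.

### 4.1 Trees of multipliers

An *$(n,\delta)$-tree* in a Banach space $Y_0$, with $0<\delta\le1$, consists of the following objects, where $1\le k\le n$ and $\sigma\in\{-1,1\}^n$:

- Euclidean spaces $W_k$ and linear maps $B_k:W_k\to Y_0$;
- unit vectors $b_k^\sigma\in W_k$ which depend only on $\sigma_1,\dots,\sigma_k$ and change sign with $\sigma_k$;
- functionals $f^\sigma\in Y_0^*$.

They are required to satisfy

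$$|f^\sigma|\le1,\qquad|B_kb_k^\sigma|\le1,\qquad B_k^*f^\sigma=\delta\, b_k^\sigma .$$

This is a special form of the shattered trees used in online learning [RST].

Choose $y_0\in Y$ and $f_0\in Y^*$ with $|y_0|=|f_0|=f_0(y_0)=1$, and assume that $Y_0=\ker f_0$ contains an $(n,\delta)$-tree. For $\vartheta\in(0,1)$ set

$$\langle\lambda^\sigma,y\rangle=\vartheta f_0(y)+\frac{1-\vartheta}2f^\sigma\big(y-f_0(y)y_0\big),\qquad\bar y=\frac{y_0}\vartheta,\qquad\bar\delta=\frac{1-\vartheta}2\,\delta .$$

With $v_k^\sigma=B_kb_k^\sigma-\bar\delta\bar y$ we then have

$$|\lambda^\sigma|\le1,\qquad\langle\lambda^\sigma,\bar y\rangle=1,\qquad B_k^*\lambda^\sigma=\bar\delta b_k^\sigma,\qquad\langle\lambda^\sigma,v_k^\sigma\rangle=0,\qquad|v_k^\sigma|\le 1+\frac1\vartheta. \tag{4.1}$$

In the rest of this section $n=N+1$. We identify $X$ with $\ell^2\times W_1\times\dots\times W_n$ and write $x=(u,w)=(u,w_1,\dots,w_n)$. All examples have $F(x)=\frac12|x|^2$ and $\mathcal C=X$.

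### 4.2 A chain function

The following function is a variant of the one in [DT]. We need a one-sided form of its chain property, and therefore include the proof. Let $d>1$ and $0<\beta<1-1/d$. Put $s_k=\beta^k$, $s=(s_1,\dots,s_n)$, and

$$p^k=(s_1,\dots,s_{k-1},ds_k,0,\dots,0)\in\mathbb R^n\quad(k\le n),\qquad p^{n+1}=s.$$

Let $P_k$ be the convex hull of $p^1,\dots,p^k$, and define

$$\Psi_k(\xi)=\max_{p\in P_k}\Big((p,d^2s-\xi)-\frac12|p|^2\Big),\qquad\Psi=\Psi_{n+1}.$$

The function $\Psi_k$ is convex and depends only on the first $k$ coordinates. Moreover $-\Psi_k'(\xi)$ is the projection of $d^2s-\xi$ onto $P_k$. Hence $\Psi'$ is 1-Lipschitz and

$$|\partial_k\Psi|\le ds_k,\qquad\Psi'((d^2-1)s)=-s. \tag{4.2}$$

We claim that

$$\Psi=\Psi_k\ \text{ in a neighborhood of }\xi,\quad\text{if }\xi_k\le0\text{ and }\xi_j\ge0\text{ for all }j>k. \tag{4.3}$$

Let $\bar p$ be the projection of $d^2s-\xi$ onto $P_k$, and let $q=d^2s-\xi-\bar p$. Then $q_k\ge d(d-1)s_k$ and $q_j\le d^2s_j$ for $j>k$. For $k<j\le n+1$ we get

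$$(q,p^j-p^k)\le-d(d-1)^2s_k^2+d^2\Big(\sum_{k<i<j}s_i^2+ds_j^2\Big)\le ds_k^2\big(d^2\beta^2-(d-1)^2\big)<0 .$$

The second inequality holds because $1+d\beta^2\le d$, so that the bracket is largest for $j=k+1$. These strict inequalities persist near $\xi$. There they imply $(q,p^j-\bar p)\le0$ for all $j$. Thus $\bar p$ is also the projection onto $P_{n+1}$, and (4.3) follows.

### 4.3 The hard problems

We assume $\gamma<\Gamma$ and take $\vartheta=\sqrt{\gamma/\Gamma}$, so that $\gamma|\bar y|<\Gamma$. Let $\eta,\varepsilon\in(0,1]$ be small constants. They will depend only on $\gamma$ and $\Gamma$. We set

$$\Omega=\sqrt{\eta\bar\delta},\quad\nu=\varepsilon\Omega^2,\quad\alpha=C_\chi\varepsilon\Omega,\quad\tilde\gamma=\frac\gamma{1+8\alpha^2},\quad\ell=\frac{2\tilde\gamma}{1-\tilde\gamma},\quad d=\sqrt{1+\ell+\nu}.$$

The gain $\nu$ is linear in $\varepsilon$, whereas the loss $\alpha^2=C_\chi^2\varepsilon\nu$ is quadratic. More precisely,

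$$\tau^{-2}-\frac{16\alpha^2}{(1-\gamma)^2}\le1+\ell=\frac{1+\tilde\gamma}{1-\tilde\gamma}\le\tau^{-2}.$$

For small $\varepsilon$ we therefore have $\ell\ge\gamma$ and $\tau^{-2}+\nu/2\le d^2\le\tau^{-2}+1$. The choice $\beta=1-(\tau^{-2}+\nu/4)^{-1/2}$ is then admissible in Section 4.2, and

$$\rho\, e^{c\delta}\le\beta\le1-c. \tag{4.4}$$

For orthonormal $a_1,\dots,a_n\in\ell^2$ and $\sigma\in\{-1,1\}^n$ define

$$\xi_k(x)=(a_k,u)+\nu s_k\,\chi\Big(\frac{(b_k^\sigma,w_k)}{\Omega s_k}\Big),\qquad h(x)=2\tilde\gamma\,\Psi(\xi(x))-\frac{\tilde\gamma}2|u|^2 .$$

Let $\chi_1=1$ and $\chi_k(u)=\chi\big((a_{k-1},u)/(\ell s_{k-1})\big)$ for $k\ge2$. The constraint is

$$E(x)=(h(x)-h_0)\,\bar y+\eta\sum_{k=1}^n\Big(s_k^2\chi_k(u)\,v_k^\sigma-\frac{s_k}\Omega B_kw_k\Big), \tag{4.5}$$

where $h_0=2\tilde\gamma\Psi((d^2-1)s)-(\frac12\tilde\gamma\ell^2+\Omega^2)|s|^2$. This constant does not depend on the $a_k$ or on $\sigma$.

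*The solution.* Let $x^*=(u^*,w^*)$ with $u^*=\ell\sum_k s_ka_k$ and $w_k^*=\Omega s_kb_k^\sigma$. At this point all arguments of $\chi$ equal one. Hence $\xi(x^*)=(d^2-1)s$ and

$$E(x^*)=(h(x^*)-h_0-\Omega^2|s|^2)\,\bar y=0 .$$

By (4.1),

$$\langle\lambda^\sigma,E(x)\rangle=h(x)-h_0-(w^*,w). \tag{4.6}$$

By (4.2) and the definition of $\ell$ we have $h'(x^*)=(-2\tilde\gamma\sum_k s_ka_k-\tilde\gamma u^*,0)=(-u^*,0)$. Thus $x^*+E'(x^*)^*\lambda^\sigma=0$. Moreover $|x^*|\le R$ for a constant $R=R(\gamma,\Gamma)$, by (4.4).

*The Lipschitz constants.* Consider a line with direction $(\dot u,\dot w)$, and let dots denote derivatives along it. The function $G=\Psi'(\xi)$ is Lipschitz continuous on the line. Almost everywhere,

$$0\le(\dot G,\dot\xi)\le|\dot\xi|^2\le(|\dot u|+\alpha|\dot w|)^2,\qquad|(G,\ddot\xi)|\le C_\chi d\varepsilon|\dot w|^2,$$

where the last estimate uses (4.2). We have $\ddot h=2\tilde\gamma\big((\dot G,\dot\xi)+(G,\ddot\xi)\big)-\tilde\gamma|\dot u|^2$ and $4\alpha|\dot u||\dot w|\le8\alpha^2|\dot u|^2+\frac12|\dot w|^2$. Therefore

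$$-|\dot u|^2-2C_\chi d\varepsilon|\dot w|^2\le\frac{\ddot h}{\tilde\gamma}\le(1+8\alpha^2)|\dot u|^2+\Big(\frac12+2\alpha^2+2C_\chi d\varepsilon\Big)|\dot w|^2 .$$

For small $\varepsilon$ this shows that $\frac\gamma2|\cdot|^2\pm h$ are convex, which is equivalent to $h'$ being $\gamma$-Lipschitz. By (4.6), $E'(\cdot)^*\lambda^\sigma$ is $\gamma$-Lipschitz as well.

Since the $a_k$ are orthonormal, the second derivative of the sum in (4.5) has norm at most $C_\chi\ell^{-2}(1+1/\vartheta)$. Thus $E'$ has the Lipschitz constant

$$\gamma|\bar y|+\eta C_\chi\gamma^{-2}(1+1/\vartheta),$$

which is at most $\Gamma$ for small $\eta$. After the scaling (2.1), the problem satisfies (A1)–(A3).

*The information obtained by a method.* We use a resisting oracle [NY], working in the unscaled variables. Let $x^k=(u^k,w^k)$, $1\le k\le N$, be the points chosen by a method, and let $x^n$ be its output. Once $x^k$ has been chosen, we select a unit vector $a_k$ and a sign $\sigma_k$ with

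$$a_k\perp a_1,\dots,a_{k-1},u^1,\dots,u^k,\qquad(b_k^\sigma,w_k^k)\le0 .$$

Regardless of the later selections, we then have $\xi_k(x^k)=0$. For $j>k$ we have $\xi_j(x^k)\ge0$, and $\chi_j$ vanishes near $u^k$. By (4.3), near $x^k$ the map $E$ coincides with a map that depends only on $a_1,\dots,a_k$ and $\sigma_1,\dots,\sigma_k$. We pass the value and the derivative of this map to the method. All answers are consistent with the final problem, and

$$|x^n-x^*|\ge(a_n,u^*)=\ell\beta^{N+1}.$$

Dividing by $R$ and using (4.4), we arrive at the main lower bound.

**Proposition 4.1.** *Let $0<\gamma<\Gamma<1$, and assume that $Y_0$ contains an $(N+1,\delta)$-tree. Then*

$$e_N(Y)\ge c\,\rho^Ne^{c\,\delta N},$$

*where $c>0$ depends only on $\gamma$ and $\Gamma$. The bound holds already for $F=\frac12|\cdot|^2$ and $\mathcal C=X$.*

### 4.4 Problems with a quadratic Lagrangian

A second construction is stronger when $\delta$ is of order one and $\gamma$ is small. We now allow $\gamma\le\Gamma$ and take $\vartheta=\frac12$, $0<\beta\le\frac1{10}$ and $s_k=\frac12\beta^{k-1}$. Put

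$$x^{\sigma,k}=(0,s_1b_1^\sigma,\dots,s_kb_k^\sigma,0,\dots,0),\qquad\phi_k(x)=1-\chi\Big(\frac{|x-x^{\sigma,k}|}{s_k}\Big),\qquad\phi_0=1,$$

and

$$E(x)=|s|^2\bar y+\frac1{\bar\delta}\sum_{k=1}^n\big(s_k^2\phi_{k-1}(x)\,v_k^\sigma-s_kB_kw_k\big).$$

For $j>k\ge1$ the support of $\phi_j$ lies in the open ball of radius $s_k/4$ about $x^{\sigma,k}$. Hence all $\phi_k$ equal one at $x^*=x^{\sigma,n}$, and so $E(x^*)=0$. Also $|x^*|\le1$. By (4.1), $\langle\lambda^\sigma,E(x)\rangle=|s|^2-(x^*,x)$ is affine, and (A3) holds for every $\gamma$.

The second derivatives of the $\phi_k$ have disjoint supports, and $\|\phi_k''\|\le C_1s_k^{-2}$. Thus $\|E''\|\le C_2\beta^2/\delta$, where $C_1$ and $C_2$ are absolute constants. Assumption (A2) is therefore satisfied for $\beta=c_1\sqrt{\delta\Gamma}$ with an absolute constant $c_1\le\frac1{10}$.

After the method has chosen $x^k$, we again select $\sigma_k$ with $(b_k^\sigma,w_k^k)\le0$. Then $|x^k-x^{\sigma,j}|\ge s_k$ for all $j\ge k$, so these $\phi_j$ vanish near $x^k$. Near this point $E$ depends only on $\sigma_1,\dots,\sigma_k$, and the answers are consistent as before. The output satisfies $|x^n-x^*|\ge s_n$. This gives the second lower bound.

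**Proposition 4.2.** *Let $0<\gamma\le\Gamma<1$, and assume that $Y_0$ contains an $(N+1,\delta)$-tree. Then $e_N(Y)\ge\frac12(c_1\sqrt{\delta\Gamma})^N$ with an absolute constant $c_1>0$.*

**Remark 4.1.** In both constructions the answer determines $E$ in a neighborhood of the chosen point. The lower bounds therefore remain valid if the method also receives all higher derivatives which exist at that point, as the SQP method does with the second derivative. They do not apply to a count of the outer iterations of the second order method in [IK, Section 3], whose subproblem contains the nonlinear map $E$ itself.

## 5 Applications

It remains to verify (S$_p$) and to find trees in specific spaces. Recall that $Y$ is superreflexive if and only if it has an equivalent uniformly convex norm. We use the following classical facts.

(i) If a norm $\|\cdot\|$ has modulus of smoothness $O(t^p)$, $1<p\le2$, then $\|\cdot\|^p$ has a derivative which is Hölder continuous with exponent $p-1$. The norm of a Hilbert space has this property with $p=2$, and the norm of $L^q$, $1<q<\infty$, has it with $p=\min(q,2)$. See [DGZ, Chapters IV and V].

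(ii) Every superreflexive space has an equivalent norm with modulus of smoothness $O(t^p)$ for some $p\in(1,2]$ [P1].

(iii) If a space is not superreflexive, then for every $m$ there are vectors $y_1,\dots,y_m$ and functionals $f_1,\dots,f_m$ of norm at most one with $f_j(y_i)=\frac12$ for $j\le i$ and $f_j(y_i)=0$ for $j>i$. See [J] and [P2, Chapter 11].

(iv) Every infinite dimensional Banach space contains, for every $n$, vectors $y_1,\dots,y_n$ with $\frac12|t|_2\le|\sum_kt_ky_k|\le|t|_2$ for all $t\in\mathbb R^n$ [D].

In the situation of (i) or (ii) we scale the norm so that $\|\cdot\|\ge|\cdot|$. Then $\varphi=1+\|\cdot\|^p$ satisfies (S$_p$).

### 5.1 Hilbert and Lebesgue spaces

Suppose that $y_1,\dots,y_n\in Y_0$ have norm at most one and satisfy $|\sum_kt_ky_k|\ge\delta\sum_k|t_k|$. By the Hahn–Banach theorem there are $f^\sigma$ of norm at most one with $f^\sigma(y_k)=\delta\sigma_k$. Then $W_k=\mathbb R$, $B_kt=ty_k$ and $b_k^\sigma=\sigma_k$ define an $(n,\delta)$-tree.

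By (iv) we can take $\delta=\frac12n^{-1/2}$ in every infinite dimensional space. In $L^p(0,1)$ we can choose unit vectors in $Y_0$ with disjoint supports, which gives $\delta=n^{1/p-1}$. Propositions 3.1 and 4.1 now match.

**Proposition 5.1.** *Let $0<\gamma<\Gamma<1$. If $Y$ is an infinite dimensional Hilbert space, then*

$$c\,\rho^Ne^{c\sqrt N}\le e_N(Y)\le\rho^Ne^{C\sqrt N}\quad\text{for all }N\ge1 .$$

*The lower bound holds for every infinite dimensional Banach space. For $Y=L^p(0,1)$, $1<p<\infty$, both bounds hold with $N^{1/\min(p,2)}$ in place of $\sqrt N$, and with $C$ depending also on $p$.*

**Remark 5.1.** In a Hilbert space, the number of linearizations needed for accuracy $\epsilon\to0$ is therefore

$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+\Theta\big(\sqrt{\log(1/\epsilon)}\big).$$

The best asymptotic factor for two linearizations is $\rho^2=\gamma^2(1-\gamma+O(\gamma^2))$. For small $\gamma$, a factor $\gamma^2$ as in the predictor-corrector method is thus optimal to leading order on this class. For $\gamma$ close to one, the gap $1-\gamma$ can be enlarged to about $\sqrt{(1-\gamma)/2}$, but not further.

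### 5.2 General Banach spaces

Assume that $Y$ is not superreflexive. Since $Y$ is isomorphic to $Y_0\times\mathbb R$, the same is true of $Y_0$. We apply (iii) in $Y_0$ with $m=2^n$ and identify $\{1,\dots,m\}$ with $\{-1,1\}^n$ in lexicographic order. This defines the functionals $f^\sigma$.

The sequences $\sigma$ which begin with a given word $\iota$ form an interval. Taking one of the $y_i$, or the difference of two of them, we find $y_\iota\in Y_0$ with $|y_\iota|\le2$ such that $f^\sigma(y_\iota)=\frac12$ if $\sigma$ begins with $\iota$, and $f^\sigma(y_\iota)=0$ otherwise. Let $W_k$ have an orthonormal basis $\mathbf e_\iota$ indexed by the words of length $k-1$, and set

$$B_k\mathbf e_\iota=\tfrac14\big(y_{(\iota,1)}-y_{(\iota,-1)}\big),\qquad b_k^\sigma=\sigma_k\,\mathbf e_{(\sigma_1,\dots,\sigma_{k-1})}.$$

This is an $(n,\frac18)$-tree for every $n$. Propositions 4.1 and 4.2 thus apply with $\delta=\frac18$. If, on the other hand, $Y$ is superreflexive, then (ii) and Proposition 3.1 give an upper bound, and Proposition 5.1 gives a lower bound. Together with Proposition 2.1 we obtain the following characterization.

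**Proposition 5.2.** *Let $Y$ be an infinite dimensional Banach space.*

*(a) Let $0<\gamma<\Gamma<1$. If $Y$ is superreflexive, then $\lim_N e_N(Y)^{1/N}=\rho$. If $Y$ is not superreflexive, then $\liminf_N e_N(Y)^{1/N}>\rho$.*

*(b) Let $0<\gamma\le\Gamma<1$. If $Y$ is not superreflexive, then, with an absolute constant $c_2>0$,*

$$\tfrac12\big(c_2\sqrt\Gamma\big)^N\le e_N(Y)\le\big(\sqrt\Gamma\big)^N\quad\text{for all }N\ge1 .$$

**Remark 5.2.** For small $\gamma=\Gamma$, the best rate is less than $\gamma$ in every superreflexive space and at least $c_2\sqrt\gamma$ in every other space. As $\gamma\to0$, the number of linearizations per digit of accuracy thus differs by a factor of at least $2-o(1)$. Spaces of the second kind arise when the multiplier is bounded pointwise ($Y=L^1$) or only as a measure ($Y=C[0,1]$).

### 5.3 Regular constraints

We finally turn to the situation of [IK, Remark 2.1]. Let $Y$ be a separable infinite dimensional Hilbert space and fix $L_F\ge1$. Consider the problems with (A1)–(A3) for which $\mathcal C=X$, the cost has an $L_F$-Lipschitz derivative, and

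$$|\lambda|\le\kappa\,|E'(x)^*\lambda|\quad\text{for all }x\in X,\ \lambda\in Y. \tag{5.1}$$

Equivalently, every $E'(x)$ has a right inverse of norm at most $\kappa$. Let $e_N^\kappa$ be the smallest worst case error on this subclass, where the method may use $\kappa\ge2$.

For the upper bound let $k_0=\lceil\log\kappa/\log(1/\rho)\rceil$. For $k<k_0$ we use (3.11) with $p=2$ and $t=\sqrt{k_0}$. For $k\ge k_0$ we let $\lambda_k$ minimize $|F'(x_k)+E'(x_k)^*\lambda|$. Then $E'(x_k)^*(\lambda^*-\lambda_k)$ is an orthogonal projection of $F'(x_k)+E'(x_k)^*\lambda^*$. By (3.3) and (5.1),

$$|\lambda_k-\lambda^*|\le\kappa(L_F+\gamma)K_0\rho^k\le(L_F+1)K_0\,\rho^{k-k_0}.$$

The indices $k\ge k_0$ therefore contribute a bounded amount to (3.10). By (3.12), the others contribute at most $C\sqrt{k_0}$. Algorithm 1 thus restarts at most $C\sqrt{\log\kappa}$ times in total, and $e_N^\kappa\le\rho^N\exp(C\sqrt{\log\kappa})$ for all $N$.

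For the lower bound we use (4.5), scaled by (2.1). We take the tree given by orthonormal vectors $y_1,\dots,y_n\perp y_0$, with $\delta=n^{-1/2}$. Here $\lambda^\sigma=\vartheta y_0+\bar\delta\sum_k\sigma_ky_k$. We add a variable $z\in Z=\{y_1,\dots,y_n\}^\perp$ and consider

$$\min\ \tfrac12|x|^2+\tfrac12|z|^2-\vartheta(y_0,z)\quad\text{subject to}\quad E(x)+z=0. \tag{5.2}$$

The solution is $(x^*,0)$, with the same multiplier and the same Lipschitz constants. The resisting oracle of Section 4.3 applies without change.

To construct a right inverse, let $y\in Y$ and take $\dot u=0$ and $\dot w_k=-R\Omega\,(y,y_k)/(\eta s_k)$. Then $\dot z=y-E'(x)(0,\dot w)$ belongs to $Z$. By (4.2), the derivative of $h$ with respect to $w$ is bounded by a constant. Hence $|(\dot w,\dot z)|\le C\beta^{-n}|y|$, and (5.1) holds whenever $\kappa\ge C\rho^{-N}$. For given large $\kappa$ we choose the largest such $N$. It is of order $\log\kappa$, and $\rho^{-N}e_N^\kappa\ge ce^{c\sqrt N}$. This proves the last result.

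**Proposition 5.3.** *Let $0<\gamma<\Gamma<1$ and $L_F\ge1$, and let $Y$ be a separable infinite dimensional Hilbert space. There are $c,C,\kappa_0>0$, depending only on $\gamma,\Gamma$ and $L_F$, such that for all $\kappa\ge\kappa_0$*

$$\exp\big(c\sqrt{\log\kappa}\big)\le\sup_{N\ge1}\ \rho^{-N}e_N^\kappa\le\exp\big(C\sqrt{\log\kappa}\big).$$

**Remark 5.3.** (1) The problems (5.2) have $F''=I$ and uniformly surjective Jacobians. They satisfy hypotheses (H1)–(H3) of [IK], with a stability constant that grows with $N$. These hypotheses, without a bound on that constant, do not remove the factor $e^{c\sqrt N}$.

(2) The lower bounds are worst case statements for deterministic methods, and the hard problem depends on $N$ and on the method. Faster convergence for one fixed problem is not excluded.

(3) We have not determined the best constants $c$ and $C$ in the exponents. The borderline case $\gamma=\Gamma$ is covered by the upper bounds and by Proposition 5.2(b), but not by Proposition 4.1. The growth of $\rho^{-N}e_N$ in Hilbert spaces remains open in that case.
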